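# Sharp Existence Thresholds for Linear-Quadratic EPECs with Gaussian Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a large random equilibrium problem with equilibrium constraints (EPEC) has a solution. Each of $K$ leaders has $n$ unconstrained variables and acts, through a Gaussian matrix, on a strongly monotone linear complementarity problem of dimension $m$. Costs are quadratic in the leader's own variables and linear in the response. The reduced game need not be convex or have a potential. For large $K$ and $n$ with $n\lesssim m\ll Kn$, a deterministic criterion decides, up to a small margin, whether a strongly stationary point exists. For independent followers, each of whom harms the leaders in total, we find explicit sharp thresholds. These hold in the same regime and, under a non-concentration condition, for every fixed $K\ge2$ when $m\ll n$. On one side, with high probability, one linear program yields an exact global Nash equilibrium. On the other there is no strongly stationary point and, if $m\le n$, not even a local equilibrium. In this subclass we also identify ranges in which Nash equilibria exist but neither the sequential NCP algorithm nor response smoothing can approach one.

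## 1 Introduction

In an *Equilibrium Problem with Equilibrium Constraints* (EPEC), several leaders each solve a *Mathematical Program with Equilibrium Constraints* (MPEC), and all of them anticipate the same followers. Such models are common in the study of electricity markets [12]. Even very small ones can fail to have a solution [16]. The existence theorems known to us rest on convexity properties of the leaders' reduced problems [5, 7, 12, 22] or on a potential [13]. Deciding existence is $\Sigma_2^p$-hard in a related class [2].

Su [24] introduced the sequential nonlinear complementarity (SNCP) algorithm, which applies Scholtes's regularization [21] to all leaders at once. He tested it on random linear-quadratic EPECs with planted solutions, and asked whether those solutions are isolated. Later methods use reformulation, penalties or smoothing [8, 9, 10, 14]. Their theory describes limit points under suitable assumptions. It leaves open whether a typical nonconvex instance has an equilibrium, and whether the method will then find one.

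We answer both questions for an unplanted version of Su's test family, with Gaussian coupling, no upper-level constraints, and costs linear in the followers' variables. The number $m$ of followers is small compared with the total number $Kn$ of leader variables.

- For many leaders and any strongly monotone follower matrix, Theorem 4.1 gives a deterministic criterion for the existence of a strongly stationary point.
- For independent followers that harm the leaders in total, Corollary 4.3 (many leaders) and Theorem 4.5 (fixed $K\ge2$, with a non-concentration condition) give sharp thresholds with exact constants. On the solvable side, a linear program computes a global Nash equilibrium.
- For such followers, the SNCP subproblems are infeasible once two leaders value one follower with opposite signs. If the conflict is of the order of the threshold and $m\le n$, no limit of response smoothing is an equilibrium (Section 5).

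In Example 4.4, the leaders disagree about a quarter of the followers, and Nash equilibria appear exactly when $m/n$ passes $2\pi/9$. Thus *adding* complementarity constraints makes the problem solvable.

The cause is degeneracy. At a degenerate constraint, the leaders can divide a multiplier among themselves in many ways, and each division slightly moves all the other followers. With enough degenerate constraints these movements fill a ball, whose radius is a Gaussian mean width. An equilibrium exists when the ball is large enough to move every disputed follower out of the range in which the leaders cannot settle.

The closest model is that of Herty, Steffensen and Thünen [7]. They treat independent followers and allow arbitrary coupling and convex constraints. However, all their leaders put the same nonnegative weights on the followers, so their game is convex and has a potential. It is known that unequal multipliers produce continua of equilibria [6, 14, 19]. The geometric idea in Section 3 is that of Milman's proof of Dvoretzky's theorem [15]. Existence thresholds are known for random finite games on graphs [3]; we know of no earlier ones for EPECs.

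Section 2 reduces stationarity to linear systems, and Section 3 contains the probabilistic estimate. The thresholds are proved in Section 4, and algorithms are compared in Section 5.

Our notation is as follows. The all-ones vector is $e$, the componentwise product is $\circ$, and $a_+=\max\{a,0\}$. The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm. An $\eta$-net of a set is a subset within distance $\eta$ of each of its points. For $\eta\le1$, the unit sphere of $R^m$ has an $\eta$-net with at most $(3/\eta)^m$ points.

## 2 Preliminaries on EPECs

For $k=1,\dots,K$, leader $k$ solves the following MPEC in $(x^k,y)\in R^n\times R^m$:

$$\begin{array}{ll}\text{minimize}&\tfrac12\|x^k\|^2+(d^k)^{\mathrm T}y\\ \text{subject to}&0\le y\ \perp\ w:=My-z\ge0,\qquad z:=b+\sum_{j=1}^KA_jx^j.\end{array}\tag{1}$$

This is problem (32) of [24] with $P^k=\mathrm{diag}(I,0)$, $c^k=0$ and no upper-level constraints. The data $M$ and $d^k$ are deterministic and satisfy

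$$\lambda^{\mathrm T}M\lambda\ge\|\lambda\|^2\quad\text{for all }\lambda,\qquad\|d^k\|\le\sqrt m.\tag{2}$$

Hence $y$ is a single-valued Lipschitz function of $z$. Except where stated otherwise, the entries of $A_1,\dots,A_K\in R^{m\times n}$ are independent $N(0,1/n)$ variables. We put $W_k=A_kA_k^{\mathrm T}$.

A point $(x,y)$ is a *Nash equilibrium* if $(x^k,y)$ is a global minimizer of (1) for every $k$. Local equilibria, B-stationary points and strongly stationary points are defined leader by leader in the same way [11, 24].

The *pattern* $\pi=(P,Z,O)$ of a feasible point is the partition

$$P=\{i\,|\,y_i>0\},\qquad Z=\{i\,|\,y_i=w_i=0\},\qquad O=\{i\,|\,w_i>0\}.$$

For any such partition, define

$$\begin{aligned}C_\pi&=\{My-w\,|\,y,w\ge0,\ \ y_i=0\ (i\notin P),\ \ w_i=0\ (i\notin O)\},\\ \Lambda^k_\pi&=\{\lambda\,|\,\lambda_O=0,\ \lambda_Z\ge0,\ \gamma_P=0,\ \gamma_Z\ge0,\ \text{where }\gamma=d^k-M^{\mathrm T}\lambda\}.\end{aligned}$$

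A feasible point with pattern $\pi$ is strongly stationary precisely when $x^k=-A_k^{\mathrm T}\lambda^k$ with $\lambda^k\in\Lambda^k_\pi$ for every $k$. We call $\pi$ *admissible* if all the sets $\Lambda_\pi^k$ are nonempty. On $\Lambda^k_\pi$ we have $\gamma^{\mathrm T}\lambda\ge0$, so (2) gives $\|\lambda\|\le\sqrt m$.

Given a vector of margins $\mu>0$, let $\mathrm{LP}(\pi,\mu)$ be the linear feasibility problem

$$\begin{array}{l}My-w+\sum_kW_k\lambda^k=b,\\ \lambda^k\in\Lambda^k_\pi\quad(k=1,\dots,K),\\ y_P\ge\mu_P,\quad w_O\ge\mu_O,\quad y_{Z\cup O}=0,\quad w_{Z\cup P}=0.\end{array}\tag{3}$$

Each solution gives a strongly stationary point through $x^k=-A_k^{\mathrm T}\lambda^k$. The polyhedron defined by the last two lines of (3) is called its *domain*.

**Lemma 2.1.** Let $(x,y)$ be strongly stationary, with multipliers $\lambda^k$ and $\gamma^k$. Then it is a strict local equilibrium. It is a Nash equilibrium if, for every $k$, we have $A_k\ne0$ and

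$$\|A_k\|^2\gamma^k\ge-2w,\qquad\|A_k\|^2\lambda^k\ge-2y.\tag{4}$$

*Proof.* Let leader $k$ move to $x^k+h$, and let $(y',w')$ be the new response. Then $w'-w=M(y'-y)-A_kh$, so the leader's cost changes by

$$\tfrac12\|h\|^2+(\gamma^k)^{\mathrm T}y'+(\lambda^k)^{\mathrm T}w'.\tag{5}$$

For small $h$ we have $y'_O=0$ and $w'_P=0$, and the last two terms are nonnegative. For arbitrary $h$, conditions (4) and (2) give

$$\begin{aligned}\|A_k\|^2\big[(\gamma^k)^{\mathrm T}y'+(\lambda^k)^{\mathrm T}w'\big]&\ge-2(w^{\mathrm T}y'+y^{\mathrm T}w')=2(y'-y)^{\mathrm T}(w'-w)\\&\ge2\|y'-y\|^2-2(y'-y)^{\mathrm T}A_kh\ \ge\ -\tfrac12\|A_kh\|^2.\end{aligned}$$

Hence (5) is nonnegative. □

Local minimizers of an MPEC with affine constraints are B-stationary. If the gradients of the active constraint functions are linearly independent (MPEC-LICQ), B-stationary points are strongly stationary [20]. This condition holds everywhere in (1) when $A_k$ has full row rank, which is almost surely the case for $m\le n$. Therefore:

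> If $m\le n$, then almost surely the B-stationary points, the strongly stationary points and the local equilibria coincide.

**Lemma 2.2.** Suppose that for every unit vector $v$, some point of the domain of (3) satisfies

$$v^{\mathrm T}\Big(My-w+\sum_kW_k\lambda^k-b\Big)>0.$$

Then (3) has a solution in the relative interior of its domain.

*Proof.* The image of the domain under the left side of the equation in (3) is convex. By separation, $b$ lies in its interior. A linear map takes the relative interior of a convex set onto the relative interior of the image [18, Theorem 6.6]. □

## 3 A Concentration Estimate for the Multipliers

From now on,

$$\alpha=\frac mn,\qquad s=\frac{Km}{\sqrt n}=K\sqrt{\alpha m},\qquad\kappa=4\sqrt\alpha+4\alpha,\qquad\Xi_k=W_k-I.$$

For $\lambda=(\lambda^1,\dots,\lambda^K)$ we write

$$u(\lambda)=\sum_k\Xi_k\lambda^k,\qquad\mathcal B=\{\lambda\,|\,\|\lambda^k\|\le\sqrt m\text{ for all }k\}.$$

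The vector $u(\lambda)$ is the movement described in the introduction, and $s$ is its natural scale.

We use two standard facts. First, a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$ [1, Theorem 5.6]. Second, with probability at least $1-2e^{-m/2}$, the square roots of the eigenvalues of $W_k$ lie in $[1-2\sqrt\alpha,\,1+2\sqrt\alpha]$ [4, Theorem II.13]. Thus, with probability at least $1-2Ke^{-m/2}$,

$$\|\Xi_k\|\le\kappa\quad\text{for all }k.\tag{6}$$

The next lemma allows us to replace the vectors $\Xi_kv$ by independent Gaussian vectors inside a maximum.

**Lemma 3.1.** Let $\mathcal L\subseteq\mathcal B$ be nonempty and compact, let $\ell$ be continuous on $\mathcal L$, and let $v$ be a unit vector, all deterministic. Let $g^1,\dots,g^K$ be independent standard Gaussian vectors in $R^m$. Put $p=\min\{m,n\}$ and suppose $\sqrt{2/p}\le\eta\le1$. Then, with probability at least $1-5e^{-\eta^2Kp/2}$,

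$$\Big|\max_{\lambda\in\mathcal L}\big[\ell(\lambda)+v^{\mathrm T}u(\lambda)\big]-\mathbb E\max_{\lambda\in\mathcal L}\Big[\ell(\lambda)+\frac1{\sqrt n}\sum_k(g^k)^{\mathrm T}\lambda^k\Big]\Big|\le15\eta s.$$

*Proof.* The first maximum depends on the matrices only through the vectors $\Xi_kv$. Put $\Pi=I-vv^{\mathrm T}$. The vector $\xi_k=\sqrt nA_k^{\mathrm T}v$ is standard Gaussian and independent of $\Pi A_k$. With $\chi_k=\|\xi_k\|/\sqrt n$,

$$W_kv=\chi_k^2v+\Pi A_k\xi_k/\sqrt n.$$

Given $\xi_k$, the vector $\Pi A_k\xi_k$ has the law of $\chi_k\Pi g^k$. We may therefore construct the variables so that

$$\sqrt n\,\Xi_kv-g^k=\sqrt n(\chi_k^2-1)v+(\chi_k-1)\Pi g^k-(v^{\mathrm T}g^k)v.\tag{7}$$

Let $Q^2=\sum_k(\|\xi_k\|-\sqrt n)^2$. The function $Q$ is 1-Lipschitz, and

$$\mathbb EQ^2\le\sum_k\mathbb E(\|\xi_k\|^2-n)^2/n=2K.$$

Take $\tau=\eta\sqrt{Kp}\ge\sqrt{2K}$. With probability at least $1-3e^{-\tau^2/2}$,

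$$Q\le2\tau,\qquad\sum_k\|g^k\|^2\le4Km,\qquad\sum_k(v^{\mathrm T}g^k)^2\le4\tau^2.$$

On this event, (7) and the Cauchy–Schwarz inequality give

$$\sum_k\|\sqrt n\,\Xi_kv-g^k\|\le2\sqrt KQ+\frac{Q^2}{\sqrt n}+\frac{2Q\sqrt{Km}}{\sqrt n}+2\sqrt K\tau\le14\eta K\sqrt m.$$

So replacing $\Xi_kv$ by $g^k/\sqrt n$ changes the maximum by at most $14\eta s$. The new maximum is a $\sqrt{Km/n}$-Lipschitz function of $(g^1,\dots,g^K)$. With probability at least $1-2e^{-\tau^2/2}$, it lies within $\tau\sqrt{Km/n}\le\eta s$ of its mean. □

## 4 Existence Thresholds

### 4.1 Many leaders and a general follower

Let $g$ be a standard Gaussian vector in $R^m$. For an admissible pattern $\pi$, define

$$\psi_\pi(v)=\sum_k\mathbb E\max_{\lambda\in\Lambda^k_\pi}\Big(v+\frac g{\sqrt n}\Big)^{\mathrm T}\lambda,\qquad\Delta_\pi(b)=\inf_{\|v\|=1}\Big[\psi_\pi(v)+\sup_{z\in C_\pi}v^{\mathrm T}(z-b)\Big].$$

These quantities do not involve the matrices $A_k$. The next theorem says that the sign of $\max_\pi\Delta_\pi(b)$ decides solvability, up to a small multiple of $s$.

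**Theorem 4.1.** For every $\varepsilon\in(0,1)$ and $\beta\ge1$ there is a constant $C$ with the following property. Suppose

$$K\ge C,\qquad n\ge C,\qquad\varepsilon\le m/n\le K/C.\tag{8}$$

Then, with probability at least $1-e^{-m}$, the following hold for all $b\in R^m$ and all admissible $\pi$.

(i) If $\Delta_\pi(b)\le-\varepsilon s$, no strongly stationary point has pattern $\pi$.

(ii) If $\Delta_\pi(b)\ge\varepsilon s$, some strongly stationary point, and hence some strict local equilibrium, has pattern $\pi$.

(iii) Suppose in (ii) that (6) holds, that $\|M\|\le\beta$, and that all entries of $\lambda$ and $d^k-M^{\mathrm T}\lambda$ are at least $-\beta$ for every $k$ and $\lambda\in\Lambda^k_\pi$. Then $\mathrm{LP}(\pi,\mu)$ with $\mu=\frac12\beta(1+\kappa)e$ is feasible, and all its solutions give Nash equilibria.

*Proof.* Put $\eta=\varepsilon^{3/2}/38$, and let $\mathcal N$ be an $\eta$-net of the unit sphere with at most $(3/\eta)^m$ points. For each $v\in\mathcal N$ we apply Lemma 3.1 to the following choices:

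- $\mathcal L=\mathcal B$ and $\ell=0$;
- $\mathcal L=\prod_k\Lambda_\pi^k$ and $\ell(\lambda)=v^{\mathrm T}\sum_k\lambda^k$, for each admissible $\pi$.

By (8), $p\ge\varepsilon C$ and $Kp\ge Cm$. For large $C$ the lemma applies, and the total probability of failure is at most

$$5(3^m+1)(3/\eta)^me^{-\eta^2Cm/2}\le e^{-m}.$$

For the first choice, the expectation in the lemma is at most $s$. Hence

$$\max_{\lambda\in\mathcal B}\|u(\lambda)\|\le\frac{1+15\eta}{1-\eta}\,s\le2s.\tag{9}$$

Let $h_\pi(v)=\max\{v^{\mathrm T}\sum_kW_k\lambda^k\,|\,\lambda^k\in\Lambda^k_\pi\}$. The second choice gives $|h_\pi-\psi_\pi|\le15\eta s$ on $\mathcal N$. The function $\psi_\pi$ has Lipschitz constant $K\sqrt m\le s/\sqrt\varepsilon$. By (9), the function $h_\pi$ has Lipschitz constant $K\sqrt m+2s$. Therefore

$$|h_\pi(v)-\psi_\pi(v)|\le(17+2/\sqrt\varepsilon)\,\eta s\le\varepsilon s/2\quad\text{for all unit vectors }v.\tag{10}$$

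This event does not depend on $b$.

(i) At a strongly stationary point with pattern $\pi$ we have $b=z+\sum_kW_k\lambda^k$ with $z\in C_\pi$. So $h_\pi(v)+v^{\mathrm T}(z-b)\ge0$ for every $v$, and (10) gives $\Delta_\pi(b)\ge-\varepsilon s/2$.

(ii) On the domain of (3), the vector $My-w$ ranges over a translate of $C_\pi$. The translation has length at most $(\|M\|+1)\|\mu\|$. By (10) and Lemma 2.2, the system is feasible whenever this number is less than $\varepsilon s/2$. That is the case for small $\mu>0$.

(iii) For the stated $\mu$,

$$\frac{(\|M\|+1)\|\mu\|}s\le\frac{\beta^2(1+\kappa)}{K\sqrt\alpha}\le\frac{\beta^2(\varepsilon^{-1/2}+4+4\sqrt K)}K<\frac\varepsilon2$$

when $C$ is large. So (3) is feasible. Negative entries of $\gamma^k$ occur only in $O$, and those of $\lambda^k$ only in $P$. Since $\|A_k\|^2\le1+\kappa$, the margins imply (4). □

Because the theorem is uniform in $b$, it also covers arbitrary linear terms $(c^k)^{\mathrm T}x^k$ in the costs. One replaces $b$ by $b-\sum_kA_kc^k$.

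### 4.2 Many leaders and independent followers

In the rest of the paper we assume

$$M=I,\qquad|d^k_i|\le1,\qquad D_i:=\sum_kd_i^k>0.\tag{11}$$

Follower $i$ now plays $y_i=(z_i)_+$, and its activity harms the leaders in total. Write $d_i=(d_i^1,\dots,d_i^K)$ and $\lambda_i=(\lambda^1_i,\dots,\lambda_i^K)$. We call follower $i$ *unanimous* if $d_i\ge0$, and *contested* otherwise. A contested follower puts a concave kink into the reduced cost of some leader.

The multiplier conditions become

$$\lambda_i=0\ \ (i\in O),\qquad0\le\lambda_i\le d_i\ \ (i\in Z),\qquad\lambda_i=d_i\ \ (i\in P).\tag{12}$$

So a pattern is admissible exactly when $Z$ contains no contested follower. At a strongly stationary point,

$$t:=z+\sum_k\lambda^k=b-u(\lambda)\tag{13}$$

belongs to the set

$$T=\{t\in R^m\,|\,t_i\notin(0,D_i)\text{ for every contested }i\}.$$

If every $W_k$ were the identity, one contested follower with $0<b_i<D_i$ would thus rule out all equilibria.

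Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\iota(\theta)=\varphi(\Phi^{-1}(\theta))$ for $0<\theta<1$, and $\iota=0$ elsewhere. This is the Gaussian isoperimetric function, which is continuous and is concave on $[0,1]$. Define

$$F(t)=\frac1{\sqrt n}\sum_iD_i\,\iota(t_i/D_i),\qquad\Delta(b)=\max_{t\in T}\big[F(t)-\|t-b\|\big].$$

For $t\in T$, let $\pi(t)$ be the pattern with $O=\{i\,|\,t_i\le0\}$ and $P=\{i\,|\,t_i\ge D_i\}$.

**Theorem 4.2.** Assume (11), and assume (8) with the constant $C$ for $\beta=1$. With probability at least $1-(2K+1)e^{-m/2}$, the following hold for all $b$.

(i) If $\Delta(b)\le-\varepsilon s$, there is no strongly stationary point. If also $m\le n$, there is no B-stationary point and no local or Nash equilibrium.

(ii) If $\Delta(b)\ge\varepsilon s$, there is a strongly stationary Nash equilibrium. More precisely, let $t\in T$ satisfy $F(t)-\|t-b\|\ge\varepsilon s$. Then $\mathrm{LP}(\pi(t),\frac12(1+\kappa)e)$ is feasible, and all its solutions give Nash equilibria.

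*Proof.* Let $g$ be a standard Gaussian variable. Maximizing $\mathbb E[(a+g/\sqrt n)\mathbf 1_{g>c}]$ over $c$ shows that

$$\mathbb E(a+g/\sqrt n)_+=\max_{0\le\theta\le1}\big[\theta a+\iota(\theta)/\sqrt n\big].$$

For admissible $\pi$, let $T_\pi=\{t\,|\,t_O\le0,\ 0\le t_Z\le D_Z,\ t_P\ge D_P\}\subseteq T$. The last identity and (12) give

$$\Delta_\pi(b)=\inf_{\|v\|=1}\ \sup_{t\in T_\pi}\big[v^{\mathrm T}(t-b)+F(t)\big].\tag{14}$$

In particular, $\Delta_{\pi(t)}(b)\ge F(t)-\|t-b\|$. So (ii) follows from Theorem 4.1(iii).

For (i), note that $F$ is concave on the convex set $T_\pi$. The minimax theorem [23], applied on the product of the unit ball and $T_\pi$, gives a vector $v$ with $\|v\|\le1$ and

$$v^{\mathrm T}(t-b)+F(t)\le\Delta(b)\le-\varepsilon s\quad\text{for all }t\in T_\pi.$$

Since $F\ge0$, the first term is negative. Hence $v\ne0$, and the inequality persists for $v/\|v\|$. By (14), $\Delta_\pi(b)\le-\varepsilon s$ for every admissible $\pi$, and Theorem 4.1(i) applies. □

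**Corollary 4.3.** Assume (11). Let $K,n\to\infty$ with $\log K=o(n)$, and let $m/n$ tend to a positive finite limit. Suppose $\mathrm{dist}(b,T)\ge cK\sqrt m$ for a constant $c>0$, and put

$$n^*=\Big(\max_{t\in T}\frac{\sum_iD_i\,\iota(t_i/D_i)}{\|t-b\|}\Big)^2.$$

The probability that a strongly stationary Nash equilibrium exists tends to 1 if $\liminf n^*/n>1$. The probability that a strongly stationary point exists tends to 0 if $\limsup n^*/n<1$.

*Proof.* Let $a=\sqrt{n^*/n}$. On $T$ we have $F(t)\le a\|t-b\|$, with equality at some point. So $\Delta(b)$ has the sign of $a-1$, and

$$|\Delta(b)|\ge|a-1|\,\mathrm{dist}(b,T)\ge|a-1|\,cs/\sqrt\alpha.$$

Now apply Theorem 4.2 with a small fixed $\varepsilon$. □

**Example 4.4.** Let a fraction $f\in(0,1)$ of the followers be contested, each with weight $1$ for three quarters of the leaders and $-1$ for the rest. Give the other followers all weights $\frac12$, and let $b=\frac K4e$. Then $D_i=K/2$, and the maximum defining $n^*$ has $t_i=b_i$ at the unanimous followers. Hence

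$$n^*=\frac{2(1-f)^2}{\pi f}\,m.$$

Take $f=\frac14$. With probability tending to one, there is a Nash equilibrium if $\lim m/n>2\pi/9$, and there is not even a B-stationary point if $\lim m/n<2\pi/9$.

### 4.3 A fixed number of leaders

Now fix $K\ge2$. Consider a sequence of deterministic data $(b,d)$ satisfying (11), with $m\to\infty$ and $m/n\to0$. Local and Nash equilibria then have different thresholds. To treat them together, put

$$\rho_i=0\quad\text{(local case)},\qquad\rho_i=\tfrac12\max_k\,(-d_i^k)_+\quad\text{(global case)}.$$

We call $-\rho_i$ and $D_i+\rho_i$ the *breakpoints* of follower $i$, and we assume the following non-concentration condition.

> **(N)** For every sequence $\delta_m\to0$, only $o(m)$ of the numbers $b_i$ lie within $\delta_m$ of a breakpoint of follower $i$.

The size of the conflict is measured by

$$r_i=\big(\min\{b_i+\rho_i,\ D_i+\rho_i-b_i\}\big)_+\quad\text{for contested }i,\qquad r=\Big(\sum_ir_i^2\Big)^{1/2},$$

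with $r_i=0$ for unanimous $i$.

Define a pattern $\pi^*=(P,Z,O)$ as follows. The set $Z$ consists of the unanimous $j$ with $0<b_j<D_j$. Any other index $i$ belongs to $O$ if $b_i\le D_i/2$, and to $P$ otherwise. For $j\in Z$, let

$$S_j=\{a\in R^K\,|\,0\le a\le d_j,\ e^{\mathrm T}a=b_j\}$$

be the polytope of ways to divide the multiplier. With $g$ standard Gaussian in $R^K$, put

$$\Omega=\frac1{\sqrt n}\sum_{j\in Z}\mathbb E\max_{a\in S_j}g^{\mathrm T}a.$$

Note that $\Omega\le K|Z|/\sqrt n\le s$.

**Theorem 4.5.** Fix $K\ge2$ and $\varepsilon\in(0,1)$. Assume (11) and (N), and let $m\to\infty$ with $m/n\to0$. Each of the following holds with probability tending to one.

(i) If $r\ge\Omega+\varepsilon s$, there is no B-stationary point (local case), or no Nash equilibrium (global case).

(ii) If $r\le\Omega-\varepsilon s$, then $\mathrm{LP}(\pi^*,\rho+\kappa e)$ is feasible. All its solutions give strict local equilibria (local case), or Nash equilibria (global case).

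*Proof.* We work on the event (6), and take $m$ large enough that $\kappa\le8\sqrt\alpha\le\delta:=\alpha^{1/4}<1$. For $\lambda,\lambda'\in\mathcal B$,

$$\|u(\lambda)\|\le8s,\qquad\|u(\lambda)-u(\lambda')\|\le\kappa\sqrt K\,\|\lambda-\lambda'\|.\tag{15}$$

In particular, changing $\lambda$ by $o(\sqrt m)$ changes $u(\lambda)$ by $o(s)$.

*Step 1: a necessary condition.* A point of the kind considered in (i) is strongly stationary, because $m\le n$. So $z_i\ne0$ for contested $i$. We claim that $|z_i|\ge(1-\kappa)\rho_i$, which needs proof only in the global case.

Choose $k$ with $d_i^k=-2\rho_i$, and put $a=2(1-\kappa)\rho_i$. Since $W_k\succeq(1-\kappa)I$, leader $k$ can move $z_i$ alone by $a$ in the direction of zero, using a step $h$ with $\|h\|^2\le a^2/(1-\kappa)$. By (5), the cost changes by at most

$$\frac{a^2}{2(1-\kappa)}-2\rho_i(a-|z_i|)=2\rho_i\big(|z_i|-(1-\kappa)\rho_i\big).$$

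At a Nash equilibrium this is nonnegative, which proves the claim.

By (12) and (13), the vector $u=u(\lambda)$ therefore satisfies

$$|u_i|\ge r_i-\kappa\quad\text{for all }i.\tag{16}$$

This forces $r\le8s+\kappa\sqrt m\le12s$. We may thus assume $r\le12s$ in both parts of the theorem.

Let $J$ be the set of indices $i$ such that $r_i>0$ or $b_i$ is within $2\delta$ of a breakpoint. This set is deterministic. At most $r^2/(4\delta^2)=O(\sqrt\alpha\,m)$ indices have $r_i>2\delta$. Together with (N), this gives $|J|=o(m)$.

*Step 2: a uniform estimate.* Define

$$\mathcal L=\{\lambda\,|\,\lambda_i=0\ (i\in O),\ \ \lambda_j\in S_j\ (j\in Z),\ \ \lambda_i=d_i\ (i\in P)\},\qquad H(v)=\max_{\lambda\in\mathcal L}v^{\mathrm T}u(\lambda).$$

Put $\zeta=\sqrt{|J|/m}+10s/(\delta\sqrt m)$, which tends to zero. We claim that, with probability tending to one,

$$|H(v)-\Omega|\le\varepsilon s/2\quad\text{whenever }\|v\|=1\text{ and }\|v\|_1\le\zeta\sqrt m.\tag{17}$$

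Let $q=\lceil\zeta m\rceil$. After removing the $q$ entries of such a $v$ that are largest in modulus, the remainder has norm at most $\|v\|_1/\sqrt q\le\sqrt\zeta$. So $v$ is within $2\sqrt\zeta$ of a unit vector with at most $q$ nonzero entries. For $\eta=\varepsilon/50$, these sparse vectors have an $\eta$-net of size at most $\binom mq(3/\eta)^q=e^{o(m)}$.

Lemma 3.1 with $\ell=0$ gives $|H-\Omega|\le15\eta s$ on this net, except with probability $e^{o(m)-\eta^2m}$. By (15), $H$ is $8s$-Lipschitz. The total error is at most $(23\eta+16\sqrt\zeta)s$, which proves (17).

*Step 3: proof of (i).* Consider a point as in Step 1. We first show that its multiplier $\lambda$ is within $o(\sqrt m)$ of $\mathcal L$. We use the following observation.

> (∗) If $0\le a\le d_j$, the sum $e^{\mathrm T}a$ can be changed to any value $c\in[0,D_j]$ by moving $a$ toward $0$ or toward $d_j$, through a distance of at most $|c-e^{\mathrm T}a|$.

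For unanimous $j$, the sum $e^{\mathrm T}\lambda_j$ is the projection of $b_j-u_j$ onto $[0,D_j]$. In $\mathcal L$ it is the projection of $b_j$. So $\lambda_j$ needs a correction of at most $|u_j|$.

For contested $i\notin J$, either $b_i<-2\delta$ or $b_i>D_i+2\delta$. Hence $\lambda_i$ needs a correction only if $|u_i|>2\delta$. By (15), this happens for $o(m)$ indices. Each contested index needs a correction of at most $\sqrt K$. Altogether,

$$\mathrm{dist}(\lambda,\mathcal L)^2\le\|u\|^2+K\big(|J|+o(m)\big)=o(m).$$

Now take $v_i=\pm r_i/r$, with the sign of $u_i$. This unit vector is supported in $J$, so (17) applies to it. From (16), (15) and (17),

$$r-\kappa\sqrt{|J|}\ \le\ v^{\mathrm T}u\ \le\ H(v)+o(s)\ \le\ \Omega+\varepsilon s/2+o(s).$$

Since $\kappa\sqrt{|J|}=o(s)$, this contradicts $r\ge\Omega+\varepsilon s$.

*Step 4: proof of (ii).* We verify the hypothesis of Lemma 2.2 for $\mu=\rho+\kappa e$. Let $R_i$ be $(-\infty,-\mu_i]$, $[0,D_i]$ or $[D_i+\mu_i,\infty)$, according as $i$ is in $O$, $Z$ or $P$.

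Given a unit vector $v$, define $t$ as follows. For $i\notin J$, put $t_i=b_i+\delta\,\mathrm{sign}(v_i)$, which lies in $R_i$ because $\kappa\le\delta$. For $i\in J$, let $t_i$ be the point of $R_i$ nearest to $b_i$, so that $|t_i-b_i|\le r_i+\kappa$.

Choose a point of $\mathcal L$ that attains $H(v)$. By (∗), a change of at most $\delta\sqrt m$ turns it into a vector $\lambda$ satisfying (12), with $e^{\mathrm T}\lambda_j=t_j$ for $j\in Z$. Put $w_O=-t_O$ and $y_P=t_P-D_P$, and set the other entries of $y$ and $w$ to zero. This point lies in the domain of (3), and

$$\begin{aligned}v^{\mathrm T}\Big(y-w+\sum_kW_k\lambda^k-b\Big)&=v^{\mathrm T}(t-b)+v^{\mathrm T}u(\lambda)\\&\ge\delta\sum_{i\notin J}|v_i|-r+H(v)-o(s),\end{aligned}\tag{18}$$

uniformly in $v$.

If $\delta\sum_{i\notin J}|v_i|\ge10s$, then (18) is positive, since $r\le s$ and $H(v)\ge-8s$. Otherwise $\|v\|_1\le\zeta\sqrt m$. Then (17) bounds (18) below by $\Omega-r-\varepsilon s/2-o(s)$, which is again positive. So the system is feasible.

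Lemma 2.1 completes the proof. In the global case (4) holds, because $d_i^k\ge-2\rho_i$ and $\mu_i\ge(1+\kappa)\rho_i$. □

For $K=2$, each $S_j$ is a segment, and $\mathbb E|g_1-g_2|=2/\sqrt\pi$. The threshold $r=\Omega$ then reads

$$r\sqrt{\pi n}=\sum_{j\in Z}\min\{b_j,\ D_j-b_j,\ d_j^1,\ d_j^2\}.$$

**Example 4.6.** Let $K=2$. Take $L$ followers with $d_i=(1,-\frac12)$ or $(-\frac12,1)$ and $b_i=\frac14$. Give the others $d_j=(1,1)$ and $b_j=1$. Then $\Omega=(m-L)/\sqrt{\pi n}$, while $r$ equals $\sqrt L/4$ in the local case and $\sqrt L/2$ in the global case. Suppose $\pi nL/m^2\to c$. With probability tending to one:

- for $c<4$ there are Nash equilibria;
- for $4<c<16$ there are local equilibria but no Nash equilibrium;
- for $c>16$ there is no B-stationary point.

## 5 Computation and Comparison of Algorithms

We continue to assume (11).

**The linear programming method**

In Theorem 4.5 the pattern is read directly from the data. An equilibrium is then obtained from one linear program with $O(Km)$ variables and constraints.

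In Theorem 4.2 we first need a suitable $t$. Suppose $\Delta(b)\ge2\varepsilon s$. For $a=\varepsilon s,2\varepsilon s,\dots,\lceil1/\varepsilon\rceil\varepsilon s$, maximize

$$F(t)-\frac{\|t-b\|^2}{2a}-\frac a2\tag{19}$$

over $T$ to accuracy $\varepsilon s/2$, and keep the best result. The function (19) is separable, and each term is concave on each of at most three intervals. So the search consists of $O(m/\varepsilon)$ concave problems in one variable.

The value (19) never exceeds $F(t)-\|t-b\|$. A maximizer $t^*$ of the latter satisfies $\|t^*-b\|\le s$, so for one of the values $a$ the two differ at $t^*$ by at most $\varepsilon s/2$. The search therefore returns a $t$ as required in Theorem 4.2(ii).

The equilibria obtained in this way are far from isolated.

**Proposition 5.1.** In Theorem 4.2(ii) or Theorem 4.5(ii), suppose $m\le n$ and $d_j>0$ for all $j\in Z$. Then the equilibria given by the linear program form a polytope of dimension $(K-1)|Z|\ge(K-1)\varepsilon m$.

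*Proof.* The domain of (3) has dimension $m+(K-1)|Z|$. By Lemma 2.2 and its proof, the image has dimension $m$, and the solution set meets the relative interior of the domain. So the solution set has dimension $(K-1)|Z|$. It is bounded, and it maps injectively to $x$ because each $A_k$ has full row rank. Finally, $F(t)$ in the first case and $\Omega$ in the second lie between $\varepsilon s$ and $K|Z|/\sqrt n$. □

Without randomness, the same class is intractable.

**Proposition 5.2.** For arbitrary rational matrices $A_k$, deciding whether (1) has a local equilibrium is NP-hard, even under (11) and with $K=2$.

*Proof.* Let $R$ be a symmetric integer matrix, and put $c=1+\sum_{i,j}|R_{ij}|$ and $X_\pm=cI\pm R/(4c)$. The matrices $A_1=[X_+\ \ 0]$ and $A_2=[X_-\ \ X_-]$ have full row rank, and $W_1-\frac12W_2=R$. Take $d_i=(1,-\frac12)$ for all $i$. By (12), local equilibria correspond to vectors $\theta\in\{0,1\}^m$ for which $z=b-R\theta$ is positive where $\theta_i=1$ and negative where $\theta_i=0$.

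Consider a subset sum instance with positive integers $a_1,\dots,a_q$ of total $S$ and an integer target $a_0\in[0,S]$. Use the indices $1,\dots,q,+,-$, and set

$$R_{ii}=-2,\quad b_i=-1,\quad R_{i\pm}=R_{\pm i}=\pm a_i,\quad R_{++}=R_{--}=S+1,\quad b_\pm=\pm a_0-\tfrac12,$$

with all other entries zero. The sign conditions force $\theta_+=\theta_-=0$. They then hold automatically at $1,\dots,q$. They hold at both $+$ and $-$ exactly when $\sum_{i=1}^qa_i\theta_i=a_0$. □

**The sequential NCP method**

The SNCP algorithm replaces complementarity by $y\ge0$, $w\ge0$ and $y\circ w\le\tau e$. It then solves the combined KKT conditions of the leaders, denoted $\mathrm{NCP}(\tau)$ [24, (31)].

**Proposition 5.3.** If some follower is contested, then $\mathrm{NCP}(\tau)$ has no solution for any $\tau>0$.

*Proof.* Leader $k$'s stationarity condition in $y_i$ is

$$d_i^k=\lambda_i^{G,k}+\lambda_i^{H,k}-(y_i+w_i)\lambda_i^{GH,k},$$

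with nonnegative multipliers for the three constraints. If $y_iw_i<\tau$, this gives $d_i^k\ge0$ for all $k$. If $y_iw_i=\tau$, then $y_i,w_i>0$, and it gives $d_i^k\le0$ for all $k$. Since $D_i>0$, a contested follower has weights of both signs. □

This does not contradict the convergence theorem of [24], which assumes that the subproblems have solutions.

**Smoothing methods**

The methods of [7, 10] replace $(z_i)_+$ by a smooth function $\sigma_\tau(z_i)$. We allow any family with $0\le\sigma_\tau'\le1$ whose derivatives converge, as $\tau\to0$, to the unit step function, locally uniformly away from zero. The equation $y\circ w=\tau e$ gives one example.

Stationarity in the smoothed game means $x^k=-A_k^{\mathrm T}(\sigma_\tau'(z)\circ d^k)$ for all $k$. Solutions exist by Brouwer's theorem, and they are uniformly bounded. Every cluster point as $\tau\to0$ satisfies

$$x^k=-A_k^{\mathrm T}(\theta\circ d^k),\qquad\theta\in[0,1]^m,\qquad\theta_i=0\text{ if }z_i<0,\qquad\theta_i=1\text{ if }z_i>0.\tag{20}$$

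The vector $\theta$ is common to all leaders, much as in Rosen's normalized equilibria [19]. Smoothing thus removes the freedom on which existence depends.

**Theorem 5.4.** Suppose $\mathrm{dist}(b,T)\ge\varepsilon s$. Assume either (8) with $C=C(\varepsilon)$ large enough, or the setting of Theorem 4.5 in the local case. Then, with probability tending to one as $m\to\infty$, every point satisfying (20) has $z_i=0$ for some contested $i$. No such point is strongly stationary. If $m\le n$, none is B-stationary or a local equilibrium.

*Proof.* Suppose (20) holds with $z_i\ne0$ for all contested $i$. Then the point is strongly stationary with $\lambda^k=\theta\circ d^k$, and (13) gives $\|u(\lambda)\|\ge\varepsilon s$.

Under (8), take $\eta$ and $\mathcal N$ from the proof of Theorem 4.1. Apply Lemma 3.1 with $\ell=0$ to each $v\in\mathcal N$ and each singleton $\{(\theta'\circ d^k)_k\}$, where $\theta'$ runs through a grid of spacing $\eta$ in $[0,1]^m$. All the expectations are zero. There are at most $(6/\eta^2)^m$ applications, so for large $C$ they all succeed with probability at least $1-e^{-m}$. Passing from $\theta'$ to $\theta$ by (9), we obtain

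$$\|u(\lambda)\|\le\frac{15\eta s}{1-\eta}+2\eta s<\varepsilon s,$$

a contradiction.

For fixed $K$, repeat Steps 1–3 of the proof of Theorem 4.5 with $S_j$ replaced by the single point $b_jd_j/D_j$. Then $\Omega=0$ and $r=\mathrm{dist}(b,T)$. The corrections in Step 3 keep $\lambda_j$ proportional to $d_j$, so they lead into the new set $\mathcal L$. We get $r\le\varepsilon s/2+o(s)$, again a contradiction.

The remaining statements hold because a pattern with a contested index in $Z$ is not admissible. □

Consider Example 4.4 with $f=\frac14$ and $2\pi/9<\lim m/n<1$, or Example 4.6 with $0<c<4$. In both, the following hold with probability tending to one.

- The linear program describes a polytope of Nash equilibria whose dimension is at least a constant multiple of $m$.
- The SNCP algorithm has no iterates.
- Every smoothing method of the above form has cluster points, and none of them is even a local equilibrium.

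## 6 Conclusions

For linear-quadratic EPECs with Gaussian coupling and $m\ll Kn$, in the regimes treated above, solvability is decided by a deterministic quantity. Under (11), this quantity compares the size of the leaders' conflict with the Gaussian width of their multipliers at degenerate constraints. Degeneracy is what makes these nonconvex instances solvable. A linear program can use it, whereas response smoothing removes it.

Several cases remain open. For $m>n$, our nonexistence results cover only strongly stationary points. We do not obtain a threshold when $K$ is fixed and $m$ is comparable with $n$, which are the proportions of the experiments in [24]. Upper-level constraints, non-Gaussian coupling and the behavior of diagonalization methods [11, 17] on these instances are also not treated.

## References

[1] Boucheron, S., Lugosi, G., Massart, P. (2013): *Concentration Inequalities*, Oxford University Press, Oxford.

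[2] Carvalho, M., Dragotto, G., Feijoo, F., Lodi, A., Sankaranarayanan, S. (2019): When Nash meets Stackelberg, arXiv:1910.06452.

[3] Daskalakis, C., Dimakis, A.G., Mossel, E. (2011): Connectivity and equilibrium in random games, *Annals of Applied Probability*, **21**, 987–1016.

[4] Davidson, K.R., Szarek, S.J. (2001): Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, 317–366.

[5] DeMiguel, V., Xu, H. (2009): A stochastic multiple-leader Stackelberg model: Analysis, computation, and application, *Operations Research*, **57**, 1220–1235.

[6] Ehrenmann, A. (2004): Manifolds of multi-leader Cournot equilibria, *Operations Research Letters*, **32**, 121–125.

[7] Herty, M., Steffensen, S., Thünen, A. (2020): Solving quadratic multi-leader-follower games by smoothing the follower's best response, arXiv:1808.07941.

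[8] Hori, A., Fukushima, M. (2019): Gauss–Seidel method for multi-leader–follower games, *Journal of Optimization Theory and Applications*, **180**, 651–670.

[9] Hori, A., Okuno, T., Fukuda, E.H. (2026): A regularized Nikaido–Isoda function approach to multi-leader–follower games, arXiv:2606.20013.

[10] Hori, A., Tsuyuguchi, D., Fukuda, E.H. (2024): A method for multi-leader–multi-follower games by smoothing the followers' response function, arXiv:2311.18601.

[11] Hu, X. (2002): *Mathematical Programs with Complementarity Constraints and Game Theory Models in Electricity Markets*, Ph.D. Thesis, University of Melbourne.

[12] Hu, X., Ralph, D. (2007): Using EPECs to model bilevel games in restructured electricity markets with locational prices, *Operations Research*, **55**, 809–827.

[13] Kulkarni, A.A., Shanbhag, U.V. (2014): An existence result for hierarchical Stackelberg v/s Stackelberg games, arXiv:1401.0186.

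[14] Leyffer, S., Munson, T. (2010): Solving multi-leader-common-follower games, *Optimization Methods and Software*, **25**, 601–623.

[15] Milman, V.D. (1971): New proof of the theorem of A. Dvoretzky on intersections of convex bodies, *Functional Analysis and Its Applications*, **5**, 288–295.

[16] Pang, J.-S., Fukushima, M. (2005): Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games, *Computational Management Science*, **2**, 21–56.

[17] Pang, J.-S., Chan, D. (1982): Iterative methods for variational and complementarity problems, *Mathematical Programming*, **24**, 284–313.

[18] Rockafellar, R.T. (1970): *Convex Analysis*, Princeton University Press, Princeton, NJ.

[19] Rosen, J.B. (1965): Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica*, **33**, 520–534.

[20] Scheel, H., Scholtes, S. (2000): Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity, *Mathematics of Operations Research*, **25**, 1–22.

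[21] Scholtes, S. (2001): Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM Journal on Optimization*, **11**, 918–936.

[22] Sherali, H.D. (1984): A multiple leader Stackelberg model and analysis, *Operations Research*, **32**, 390–404.

[23] Sion, M. (1958): On general minimax theorems, *Pacific Journal of Mathematics*, **8**, 171–176.

[24] Su, C.-L. (2004): A sequential NCP algorithm for solving equilibrium problems with equilibrium constraints, Working paper, Department of Management Science and Engineering, Stanford University.
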